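\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\tR}{\widetilde{\mathcal{R}}}
\newcommand{\tD}{\widetilde{\Delta}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\TS}{\texttt{SRTS+}}
\newcommand{\TC}{\texttt{SRTS-Commit}}
\allowdisplaybreaks

\title{Exact Regret Asymptotics and Minimax Rates for Sharpe Ratio Optimization under Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Gaussian bandits with unknown means and variances, in which a policy is scored by the regularized Sharpe ratio (SR) of all the rewards it collects. Shah, Khurshid and Ghatak proposed a Thompson sampling rule for this problem and stated logarithmic upper and lower regret bounds with different constants. We show that, after a change to one sampling step, the expected regret is $C^\star(\log n-\frac12\log\log n)+\mathcal O(1)$. The constant $C^\star$ has a closed form, and no consistent policy has a smaller one. We then add a commitment rule that uses the horizon. It keeps this upper bound and has worst-case regret $\mathcal O(K^{1/3}n^{2/3})$ with $K$ arms, which we prove is the minimax rate. Knowledge of the horizon is necessary here. Without it, worst-case regret $\mathcal O(n/\log n)$ is attainable, but $\mathcal O(n/\log^\alpha n)$ is not attainable for any $\alpha>1$.
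\end{abstract}

\section{Introduction}
In a stochastic multi-armed bandit (MAB), a learner pulls one of $K$ arms in each of $n$ rounds and sees only the reward of that arm. For the cumulative reward, the best possible regret on a fixed instance is logarithmic, with a constant given by Kullback--Leibler (KL) divergences~\cite{LR,BK}. Thompson sampling (TS)~\cite{Thompson} attains this constant in several standard models~\cite{AG,HT14}.

A risk-averse learner also cares about how much the rewards fluctuate. Shah, Khurshid and Ghatak~\cite{SKG} score a policy by the sample mean of its rewards divided by a regularized sample variance. This score is not additive over rounds. In particular, alternating between two equally good arms with different means is costly, because it inflates the sample variance. For Gaussian arms, they propose the algorithm \texttt{SRTS} and state an $\mathcal O(\log n)$ upper bound and an $\Omega(\log n)$ lower bound, whose constants do not match.

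We find the optimal constant, and we determine the regret of TS up to a bounded additive term. We also determine the worst-case regret, which turns out to depend strongly on whether the horizon is known.

\subsection{Related Literature}
\subsubsection{Risk-aware bandits}
Sani \textit{et al.}~\cite{Sani} introduced the analogous problem for the mean-variance (MV) objective. They observed that an index policy can have linear regret when two arms tie, and they obtained worst-case regret of order $n^{2/3}$ with a separate policy that explores and then commits. Vakili and Zhao~\cite{VZ} proved MV lower bounds of orders $\log n$ and $n^{2/3}$, and Zhu and Tan~\cite{ZT} analyzed TS for that objective. Cassel \textit{et al.}~\cite{CMZ} treated general functionals of the empirical reward distribution, including the SR, and obtained logarithmic regret for an optimistic policy. For a different notion of variance, linear worst-case regret is unavoidable~\cite{VBZ}.

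\subsubsection{Thompson sampling and Sharpe ratio}
The closest work after~\cite{SKG} is a preprint of Chang~\cite{Chang}, which builds on~\cite{CT}. It states first-order optimality, with an $o(\log n)$ remainder, of a nonparametric TS for continuous risk functionals, including the SR. Its reward class is broader than ours. Its regret, however, is the sum of the gaps of the arms played, which omits the cost of mixing arms and so differs from the regret of~\cite{SKG}. Its information numbers are infima over a larger class of alternatives, so on Gaussian arms its leading bound on the number of pulls is never smaller than ours.

For mean maximization, Honda and Takemura~\cite{HT14} proved first-order optimality of TS with suitable priors for Gaussian arms of unknown variance. Upper bounds with a negative $\log\log n$ term are known for deterministic index policies~\cite{HT15,GHMS}, and the policy of~\cite{GHMS} is also minimax optimal. Limit laws for the pull counts of TS are studied in~\cite{Han,Limit}. We know of no earlier two-sided expansion of the expected regret of TS with a bounded remainder. For mean maximization, a doubling trick preserves the minimax rate when the horizon is unknown~\cite{Besson}, although the horizon does matter for regret deviations~\cite{SA}.

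\subsection{Contributions}
\begin{itemize}
\item \textbf{Two-sided regret decomposition:} We identify the cost $\tD_i$ of one pull of a suboptimal arm (Theorem~\ref{th:dec}).
\item \textbf{Regret of TS up to a constant:} The algorithm \TS{} has expected regret $C^\star(\log n-\frac12\log\log n)+\mathcal O(1)$, with no restriction on the variances (Theorem~\ref{th:main}). The constant $C^\star$ is optimal (Theorem~\ref{th:lb}).
\item \textbf{Simultaneous minimax optimality:} The algorithm \TC{} keeps this upper bound and attains the minimax rate $K^{1/3}n^{2/3}$, with no logarithmic loss (Theorems~\ref{th:commit} and~\ref{th:minimax}).
\item \textbf{The price of an unknown horizon:} Every policy that does not know the horizon has nearly linear worst-case regret at infinitely many horizons (Theorem~\ref{th:any}).
\end{itemize}

\section{Problem Formulation}
\subsection{The Environment}
There are $K\ge2$ arms. The $q$-th pull of arm $i$ returns $X_{i,q}\sim\mathcal N(\mu_i,\sigma_i^2)$, and all these variables are independent. The parameters $\lambda_i=(\mu_i,\sigma_i^2)\in\mathbb R\times(0,\infty)$ are unknown. In round $t$, a policy $\pi$ chooses an arm $\pi(t)$ using the past observations and independent random seeds, and receives a reward $Y_t$. A policy may depend on the horizon $n$. If it does not, we call it \emph{anytime}. The number of pulls of arm $i$ in the first $t$ rounds is $s_{i,t}$.

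\subsection{The Sharpe Ratio and the Regret}
We use the objective and the regret of~\cite{SKG}. Fix $L_0>0$ and $\rho\ge0$.
\begin{definition}
The SR of a parameter $(\mu,v)$ is $\xi(\mu,v)=\mu/(L_0+\rho v)$. We write $\xi_i=\xi(\lambda_i)$ and, for the analysis only, label the arms so that $\xi_1=\max_i\xi_i$.
\end{definition}
\begin{definition}
Let $\bar\mu_n(\pi)=\frac1n\sum_{t\le n}Y_t$ and $\bar\sigma_n^2(\pi)=\frac1n\sum_{t\le n}(Y_t-\bar\mu_n(\pi))^2$. The regret of $\pi$ is
\[
\R_n=n\big(\xi_1-\xi(\bar\mu_n(\pi),\bar\sigma^2_n(\pi))\big).
\]
\end{definition}
We assume $\xi_1>0$ throughout. When $\xi_1<0$, extra variance improves the score and a mixture can beat every single arm. An environment is \emph{regular} if $\xi_1>0$ and the optimal arm is unique. For $B>1$ let $\Theta_B=[-B,B]\times[1/B,B]$, and let $\mathcal E_B$ be the set of environments with $\xi_1>0$ and every $\lambda_i\in\Theta_B$. The worst-case regret of $\pi$ is $\R_n^*(\pi)=\sup_{\mathcal E_B}\E[\R_n]$.

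\subsection{Notations}
Put $D_i=L_0+\rho\sigma_i^2$, $\Delta_i=\xi_1-\xi_i$, $\Lambda_{i,j}=\mu_i-\mu_j$ and $M_n=n-s_{1,n}$. Let $I(\lambda,\lambda')$ be the KL divergence between the Gaussian laws with parameters $\lambda$ and $\lambda'$, and let $\I(\lambda,x)=\inf\{I(\lambda,\lambda'):\xi(\lambda')\ge x\}$. Our results involve
\[
\tD_i=\frac{D_i\Delta_i+\rho\xi_1\Lambda_{1,i}^2}{D_1},\qquad
I_i=\I(\lambda_i,\xi_1),\qquad
C^\star=\sum_{i\ge2}\frac{\tD_i}{I_i},\qquad
b_n=\log n-\tfrac12\log\log n .
\]
\begin{lemma}\label{le:closed}
Let $\lambda=(\mu,v)$ and $x>\xi(\lambda)$. Put $a=xL_0-\mu$, $V=v+a^2$ and $R=\sqrt{1+4\rho^2x^2V}$. Then
\[
\I(\lambda,x)=\frac12\left(R-1+2a\rho x+\log\frac{2V}{v(1+R)}\right)>0 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:aux}.
\end{proof}

The first $q$ rewards of arm $i$ have sample mean and variance $\bar\lambda_{i,q}=(\bar\mu_{i,q},\bar\sigma^2_{i,q})$, with divisor $q$, and $\bar\xi_{i,q}=\xi(\bar\lambda_{i,q})$. We also use the centered statistics
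\[
T_i(y)=\big(y-\mu_i,\ (y-\mu_i)^2-\sigma_i^2\big),\qquad S_{i,q}=\sum_{s\le q}T_i(X_{i,s}),\qquad Z_{i,q}=S_{i,q}/q .
\]
The index $i$ is dropped when the arm is clear. Positive constants $c,C$ may change from line to line. In statements about $\mathcal E_B$ or $\Theta_B$ they depend only on $(B,L_0,\rho)$. In statements about a fixed regular environment they may depend on that environment. They never depend on $n$.

\section{Regret Decomposition}
Let $w_i=s_{i,n}/n$ and $D_w=\sum_iw_iD_i+\rho\sum_{i<j}w_iw_j\Lambda_{i,j}^2$. Following Cassel \textit{et al.}~\cite{CMZ}, we compare the observed rewards with the mixture of the arms with weights $w_i$. The SR gap of this mixture, multiplied by $n$, is the pseudo-regret
\begin{equation}\label{eq:pseudo}
\tR_n=\frac1{D_w}\Big(\sum_is_{i,n}D_i\Delta_i+\frac{\rho\xi_1}{n}\sum_{i<j}s_{i,n}s_{j,n}\Lambda_{i,j}^2\Big)\ge0 .
\end{equation}
\begin{theorem}\label{th:dec}
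For every policy and every environment in $\mathcal E_B$,
\begin{gather}
\big|\E[\R_n]-\E[\tR_n]\big|\le C\Big(1+\sqrt{\E[M_n^2]/n}\Big),\label{eq:d1}\\
\Big|\tR_n-\sum_{i\ge2}\tD_is_{i,n}\Big|\le CM_n^2/n,\label{eq:d2}\\
\tR_n\le n\Delta_j+C(n-s_{j,n})\quad\text{for every arm }j.\label{eq:d3}
\end{gather}
\end{theorem}
The right side of~\eqref{eq:d1} is always $\mathcal O(\sqrt n)$. If $\E[M_n^2]=\mathcal O(n)$, then $\E[\R_n]=\sum_{i\ge2}\tD_i\E[s_{i,n}]+\mathcal O(1)$.

\subsection{Proof Sketch of Theorem~\ref{th:dec}}
The SR is a smooth function of the first two moments, and we expand it around the moments of the mixture. The linear term is a martingale multiplied by a gradient. That gradient is within $CM_n/n$ of a deterministic vector, so the linear term has a small mean. Appendix~\ref{app:dec} has the proof.

\begin{remark}
The decomposition in~\cite{SKG} relies on the claim that $\mathbb V[s_{i,n}]\le n/2$ for every policy. This fails for a policy that picks one of two arms by a fair coin and keeps it, where the variance is $n^2/4$. We therefore use no result of~\cite{SKG}.
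\end{remark}

\section{The \TS{} Algorithm}
We give the mean $\theta$ and the precision $\tau$ of each arm the prior measure $\frac12e^{-\tau/2}\,d\theta\,d\tau$. After $q\ge1$ rewards, the posterior is the Normal-Gamma law
\begin{equation}\label{eq:post}
\tau\sim\mathrm{Gamma}\Big(\frac{q+1}2,\ \frac{1+q\bar\sigma_{i,q}^2}2\Big),\qquad
\theta\mid\tau\sim\mathcal N\Big(\bar\mu_{i,q},\frac1{q\tau}\Big),
\end{equation}
where the Gamma parameters are the shape and the rate. We write $p_{i,q}(x)$ for the probability under~\eqref{eq:post} that $\xi(\theta,1/\tau)\ge x$. It is a function of $X_{i,1},\dots,X_{i,q}$.

\begin{algorithm}[ht]
\caption{\TS}
Pull each arm once\;
\For{$t=K+1,K+2,\dots$}{
For each arm $i$, independently draw $(\theta,\tau)$ from~\eqref{eq:post} with $q=s_{i,t-1}$, and set $\hat\xi_{i,t}=\xi(\theta,1/\tau)$\;
Pull the arm with the largest $\hat\xi_{i,t}$\;}
\end{algorithm}

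The only difference from \texttt{SRTS} is that the latter draws $\theta$ with variance $1/q$ instead of $1/(q\tau)$. The change matters: already for mean maximization, a sampling variance that is too small causes polynomial regret~\cite[Theorem~12]{GXX}.

\section{Regret Analysis for Gaussian Bandits}
\begin{theorem}\label{th:main}
In every regular environment, \TS{} satisfies $\E[s_{i,n}]=b_n/I_i+\mathcal O(1)$ for each $i\ge2$, and
\[
\E[\R_n]=C^\star\Big(\log n-\frac12\log\log n\Big)+\mathcal O(1).
\]
Both remainders are bounded in absolute value, uniformly over $n\ge3$.
\end{theorem}

\subsection{Proof Sketch of Theorem~\ref{th:main}}
The full proof is in Appendix~\ref{app:main}. The set $\{\xi\ge x\}$ is a half-plane in the natural parameters $(\theta\tau,\tau)$. This allows us to treat the mean and the variance jointly, and shows that $p_{i,q}(x)$ is within constant factors of $q^{-1/2}e^{-q\I(\bar\lambda_{i,q},x)}$.
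\begin{itemize}
\item \textbf{Exploration:} The expected number of rounds in which all samples fall below $\xi_1-\eps$ is $\mathcal O(\eps^{-5})$. We use this both for a constant $\eps$ and for $\eps$ of order $1/\log n$.
\item \textbf{Exploitation:} Arm $i$ is pulled until $p_{i,q}(\xi_1)$ is about $1/n$. Since $q$ is then of order $\log n$, this happens when a random walk with drift $I_i$ crosses the level $b_n$.
\item \textbf{Reverse inequality:} The pull count is a stopping time for that walk. Wald's identity turns the upper bound into a contracting recursion for $b_n/I_i-\E[s_{i,n}]$.
\end{itemize}

\begin{remark}
For $\rho=0$, Lemma~\ref{le:closed} gives $I_i=\frac12\log(1+\Lambda_{1,i}^2/\sigma_i^2)$. This is the information number for mean maximization with unknown variances~\cite{BK,HT14}, so Theorem~\ref{th:main} also gives the second-order term of TS with our prior in that problem.
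\end{remark}

\section{Model-Specific Lower Bound}
\begin{definition}
A policy is consistent if, for every regular environment and every $\alpha>0$, $\E[\R_n]\le n^\alpha$ for all large $n$.
\end{definition}
\begin{theorem}\label{th:lb}
In every regular environment, every consistent policy satisfies
\[
\liminf_{n\to\infty}\frac{\E[s_{i,n}]}{\log n}\ge\frac1{I_i}\quad(i\ge2),\qquad
\liminf_{n\to\infty}\frac{\E[\R_n]}{\log n}\ge C^\star .
\]
\end{theorem}
The proof, in Appendix~\ref{app:lb}, combines Theorem~\ref{th:dec} with the classical change of measure~\cite{LR,BK}.

\begin{remark}
The lower bound in~\cite{SKG} has the weight $D_i\Delta_i/\max_jD_j\le\tD_i$ and the divergence $I(\lambda_i,\lambda_1)\ge I_i$, so Theorem~\ref{th:lb} improves it term by term. The upper bound on pulls stated there has limiting coefficient $\max\{2/\Lambda_{1,i}^2,\,1/h(\sigma_i^2/\sigma_1^2)\}$, where $h(z)=(z-1-\log z)/2$. This stays bounded if $\Delta_i\to0$ while the means and the variances stay apart, whereas $1/I_i\to\infty$. So that bound cannot hold in all environments.
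\end{remark}

\section{Model-Independent Regret}
By~\eqref{eq:pseudo}, a policy that splits its pulls evenly between two tied arms with different means has linear regret. A good worst-case bound therefore requires settling on one arm early.

\subsection{Commitment With a Known Horizon}
For $n>K$ put
\[
\ell=\big\lceil(n/K)^{2/3}\big\rceil,\qquad \eps_n=\max\big\{1/\log n,\ (\log n)^2/\sqrt\ell\,\big\}.
\]
Algorithm~\ref{alg:commit} stops after $n$ rounds, whichever step it has reached. Testing challengers against a well-estimated leader is an idea from double explore-then-commit~\cite{DETC}. The fallback in Step~3 is median elimination~\cite{EMM}.

\begin{algorithm}[ht]
\caption{\TC}\label{alg:commit}
\emph{Select.} Run \TS{} until some arm $J_0$ has $\ell$ pulls. Set $x=\bar\xi_{J_0,\ell}-2\eps_n$\;
\emph{Test.} For each $i\ne J_0$, pull arm $i$ while its count $q$ satisfies $q<\ell$ and $p_{i,q}(x)>1/n$. The test passes if all these arms end with $p_{i,q}(x)\le1/n$. In that case set $J=J_0$\;
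\emph{Fall back.} If the test fails, start with all arms active. In phases $r=0,1,\dots$, pull each active arm $\lceil(3/2)^r\ell\rceil$ times, and keep the half (rounded up) with the largest empirical SR in that phase. Let $J$ be the last arm left\;
\emph{Commit.} Pull $J$ in all remaining rounds\;
\end{algorithm}

\begin{theorem}\label{th:commit}
\TC{}, which does not use $B$, has both of the following properties.
\begin{enumerate}
\item[(a)] $\R_n^*\le CK^{1/3}n^{2/3}$ for all $n>K\ge2$.
\item[(b)] In every regular environment, $\E[\R_n]\le C^\star(\log n-\frac12\log\log n)+\mathcal O(1)$.
\end{enumerate}
\end{theorem}
\begin{theorem}\label{th:minimax}
Let $\rho>0$. There are $c>0$ and $n_0$, depending only on $(B,L_0,\rho)$, such that every policy has $\R_n^*(\pi)\ge cK^{1/3}n^{2/3}$ whenever $n\ge\max\{K,n_0\}$.
\end{theorem}

\subsection{The Price of an Unknown Horizon}
\begin{theorem}\label{th:any}
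Let $\rho>0$ and fix $K\ge2$.
\begin{enumerate}
\item[(a)] Every anytime policy satisfies $\sum_n\R_n^*(\pi)/n^2=\infty$. In particular, $\limsup_n\R^*_n(\pi)(\log n)^\alpha/n=\infty$ for every $\alpha>1$.
\item[(b)] Some anytime policy satisfies $\R_n^*(\pi)=\mathcal O(n/\log n)$.
\end{enumerate}
\end{theorem}
Part (a) applies to \texttt{SRTS}, to \TS{}, to the algorithm of~\cite{Chang}, and to any doubling scheme.

\subsection{Proof Sketch of Theorems~\ref{th:commit}--\ref{th:any}}
The proofs are in Appendices~\ref{app:commit} and~\ref{app:worst}. Steps 1--3 take $\mathcal O(K\ell)$ rounds and return an arm with expected gap $\mathcal O(\ell^{-1/2})$. In a fixed regular environment the fallback has probability $\mathcal O(1/\ell)$, so its expected cost is bounded.

The lower bounds use two groups of nearly tied arms with different means, as in the two-armed MV examples of~\cite{Sani,VZ}. If the more frequently played group changes at time $t$, the pseudo-regret is at least of order $t$ at every later horizon. An anytime policy with small regret must therefore, with high probability, keep forever the group it prefers at some fixed time. By that time it cannot have detected a sufficiently small gap.

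\section{Conclusion}
For Gaussian SR bandits, we determined the optimal logarithmic constant, the regret of TS up to a bounded term, and the minimax rate in both $K$ and $n$. A single policy is optimal in both senses when the horizon is known, and no policy is when it is not. We have not made the bounded remainders explicit. The coefficient $\frac12$ of $\log\log n$ is exact for \TS, but we do not claim that it is the best possible among all policies.

\appendices

\section{Proof of Theorem~\ref{th:dec}}\label{app:dec}
Define $F(z)=z_1/(L_0+\rho(z_2-z_1^2))$ on the convex set $\mathcal M=\{z\in\mathbb R^2:z_2\ge z_1^2\}$. Put
\[
z^{(i)}=(\mu_i,\mu_i^2+\sigma_i^2),\qquad z^w=\sum_iw_iz^{(i)},\qquad \bar z=\frac1n\sum_{t\le n}(Y_t,Y_t^2).
\]
Then $\xi_i=F(z^{(i)})$ and $\R_n=n(\xi_1-F(\bar z))$. The denominator of $F(z^w)$ is $D_w$. Since $\xi_1D_i-\mu_i=D_i\Delta_i$, we get $\tR_n=n(\xi_1-F(z^w))$.

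The points $z^{(i)}$ and $z^w$ lie in a compact convex subset of $\mathcal M$ that depends only on $B$. On this set $F$ and $\nabla F$ are Lipschitz. Together with $|z^w-z^{(j)}|\le C(1-w_j)$, this proves~\eqref{eq:d3}.

The vector $H=n(\bar z-z^w)$ is a sum of $n$ martingale differences with bounded second moments, so $\E[H]=0$ and $\E|H|^2\le Cn$. Moreover,
\[
\big|F(\bar z)-F(z^w)-\nabla F(z^w)\cdot H/n\big|\le C|H|^2/n^2 .
\]
For $|H|\le n$ this is Taylor's theorem, and for $|H|>n$ it follows from $|F(z)|\le|z_1|/L_0$. By the Cauchy--Schwarz inequality,
\[
\big|\E[\nabla F(z^w)\cdot H]\big|=\big|\E[(\nabla F(z^w)-\nabla F(z^{(1)}))\cdot H]\big|\le\frac Cn\E\big[M_n|H|\big]\le C\sqrt{\E[M_n^2]/n}.
\]
These two displays prove~\eqref{eq:d1}.

Finally, $\frac1n\sum_{i<j}s_{i,n}s_{j,n}\Lambda_{i,j}^2$ differs from $\sum_{j\ge2}s_{j,n}\Lambda_{1,j}^2$ by at most $CM_n^2/n$. So the bracket in~\eqref{eq:pseudo} is at most $CM_n$ and is within $CM_n^2/n$ of $D_1\sum_{i\ge2}\tD_is_{i,n}$. Since $|D_w-D_1|\le CM_n/n$ and $D_w,D_1\ge L_0$, \eqref{eq:d2} follows. \hfill$\square$

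\section{Proof of Theorem~\ref{th:main}}\label{app:main}
We use Lemmas~\ref{le:conc}--\ref{le:com}, which are proved independently in Appendix~\ref{app:aux}.

\subsection{Bounding the Exploration Regime}
Define $\Phi(x)=\sum_{q\ge1}(1/p_{1,q}(x)-1)$. It depends only on the rewards of arm 1.
\begin{lemma}\label{le:explore}
If $\lambda_1\in\Theta_B$ and $0<\eps\le1$, then $\E[\Phi(\xi_1-\eps)]\le C\eps^{-5}$.
\end{lemma}
\begin{proof}
Write $p_q=p_{1,q}(\xi_1-\eps)$. Let $\delta=c_1\eps$ and $\gamma=\delta/(9C_0)$, where $C_0$ is from Lemma~\ref{le:conc} and $c_1>0$ is a small constant.

If $|Z_q|\le\delta$, then $\bar\lambda_q\in\Theta_{2B}$ and $\bar\xi_q\ge\xi_1-\eps/2$. Lemma~\ref{le:tail}(a) gives $p_q\ge c$ and $1-p_q\le Cqe^{-cq\eps^2}$. These terms contribute at most $C\eps^{-4}$ in total.

Suppose now that $|Z_q|>\delta$. Let $f$ be the density of arm 1, and let $\psi$ be as in Lemma~\ref{le:conc}. For $|\eta|\le1/(4B)$, the density $fe^{\eta\cdot T-\psi(\eta)}$ is Gaussian, with precision $\tau=\sigma_1^{-2}-2\eta_2$ and mean $\theta=\mu_1+\eta_1/\tau$. The map $\eta\mapsto(\theta,\tau)$ is injective with absolute Jacobian $2/\tau$, so the prior has density at least $c$ in these coordinates. Consider the disc of radius $\gamma/2$ centered at $\gamma Z_q/|Z_q|$. For $\eta$ in this disc we have $\xi(\theta,1/\tau)\ge\xi_1-\eps$ if $c_1$ is small, and
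\[
\eta\cdot Z_q-\psi(\eta)\ge\tfrac12\gamma|Z_q|-\tfrac94C_0\gamma^2\ge\tfrac14\gamma|Z_q| .
\]
Let $\phi_q(y)$ be the likelihood of $y\in\mathbb R^q$ integrated against the prior. Restricting the numerator in Bayes' formula to the disc gives
\[
p_q\,\phi_q(X_{1,1},\dots,X_{1,q})\ge c\gamma^2e^{q\gamma|Z_q|/4}\prod_{s\le q}f(X_{1,s}).
\]
The prior is Lebesgue measure in $\theta$ times a probability measure in $\tau$. Hence, under the measure $\phi_q(y)\,dy$, the average $\bar y$ is distributed as Lebesgue measure. Using $|Z_q|\ge(\delta+|\bar\mu_q-\mu_1|)/2$, we obtain
\[
\E\big[p_q^{-1};|Z_q|>\delta\big]\le C\gamma^{-2}e^{-q\gamma\delta/8}\int e^{-q\gamma|\bar y-\mu_1|/8}\phi_q(y)\,dy
=\frac{16C}{q\gamma^3}e^{-q\gamma\delta/8}.
\]
The sum over $q$ is at most $C\eps^{-5}$.
\end{proof}

\subsection{Bounding the Exploitation Regime}
For the rest of this appendix, fix a regular environment and an arm $i\ge2$. It suffices to consider large $n$. As in nonlinear renewal theory~\cite{LS}, we approximate the posterior exponent by a random walk. For $|x-\xi_1|\le3/\log n$, put
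\[
k=\I(\lambda_i,x)=I_i+\mathcal O(1/\log n),\qquad W_q=qk+\nabla_\lambda\I(\lambda_i,x)\cdot S_q ,
\]
where $S_q=S_{i,q}$. The function $\I$ is smooth near $(\lambda_i,\xi_1)$ by Lemma~\ref{le:closed}. Taylor's theorem, Lemma~\ref{le:conc} and Lemma~\ref{le:tail}(c) therefore give constants $\delta,C>0$ such that
\begin{equation}\label{eq:lin}
\big|\log p_{i,q}(x)+W_q+\tfrac12\log q\big|\le C+C|S_q|^2/q\qquad\text{whenever }|Z_q|\le\delta .
\end{equation}
We may decrease $\delta$ without changing $C$. For an integrable stopping time $N$, Wald's identities give
\begin{equation}\label{eq:wald}
\E[W_N]=k\,\E[N],\qquad \E|S_N|^2\le C\,\E[N].
\end{equation}
We also use Lorden's inequality~\cite{Lorden}. If a random walk starts at $0$ and has i.i.d.\ increments distributed as $\zeta$, with $\E[\zeta]>0$, then its expected overshoot on first exceeding any level $\ge0$ is at most $\E[\zeta^2]/\E[\zeta]$.

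Set $x_n=\xi_1-3/\log n$ and $u=\lceil\log n/(2I_i)\rceil$. With $W_q$ defined for $x=x_n$, let $U_i=\min\{q\ge u:W_q>b_n\}$. This time depends only on the rewards of arm $i$.

\begin{lemma}\label{le:exploit}
We have $\E[U_i]\le b_n/I_i+C$, $\E[U_i^2]\le C\log^2n$, and $\E\sum_{q\ge U_i}\min\{1,np_{i,q}(x_n)\}\le C$.
\end{lemma}
\begin{proof}
Write $U=U_i$. For large $n$ we have $d:=b_n-uk\ge\frac13\log n$. The inequality $(y-d)_+\le y^2/(4d)$ gives $\E(W_u-b_n)_+\le\mathbb V[W_u]/(4d)\le C$. Applying Lorden's inequality to the walk after time $u$ gives $k\,\E[U]=\E[W_U]\le b_n+C$. The first claim follows because $k=I_i+\mathcal O(1/\log n)$.

For $q\ge2b_n/k$, Lemma~\ref{le:conc} gives $\PP(U>q)\le\PP(W_q\le qk/2)\le4e^{-cq}$. This proves the second claim.

For the third, let $S'_j=S_{U+j}-S_U$, which has the law of $S_j$. Call $j\ge0$ good if $|Z_{U+j}|\le\delta$ and $|S_j'|\le\delta j$. The expected number of other $j$ is at most $2\sum_{q\ge1}\PP(|Z_q|>\delta)\le C$. For good $j$ and $q=U+j$,
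\[
W_q\ge b_n+j(k-C\delta),\qquad \frac{|S_q|^2}{q}\le\frac{2|S_U|^2}{u}+2\delta^2j,\qquad \log n-\tfrac12\log q\le b_n+C .
\]
If $\delta$ is small, \eqref{eq:lin} then yields $np_{i,q}(x_n)\le e^{Q-jI_i/2}$ with $Q=C+C|S_U|^2/u$. The good indices contribute at most $\sum_j\min\{1,e^{Q-jI_i/2}\}\le C(1+Q)$. Finally, $\E[Q]\le C$ by~\eqref{eq:wald} and the first claim.
\end{proof}

\subsection{The Upper Bound on the Pull Count}
Condition on the reward sequences of all arms. Given also the past, the samples of a round $t>K$ are independent. Write $\PP_t$ for this conditional probability, and let $p=p_{1,s_{1,t-1}}(x)$. As in Agrawal and Goyal~\cite{AG},
\[
\PP_t\big(\max_j\hat\xi_{j,t}<x\big)=(1-p)\,\PP_t\big(\max_{j\ne1}\hat\xi_{j,t}<x\big)\le(1/p-1)\,\PP_t(\pi(t)=1).
\]
Arm 1 is pulled at most once at each value of its count. Summing over $t$ gives
\begin{equation}\label{eq:low}
\E\big[\#\{t>K:\max_j\hat\xi_{j,t}<x\}\ \big|\ \text{rewards}\big]\le\Phi(x).
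\end{equation}

Let $\eps_0=\min\{1,\frac12\min_{j\ge2}\Delta_j\}$ and $x_0=\xi_1-\eps_0$, so that $\xi_i+\eps_0\le x_0<x_n$. The quantity $(s_{i,n}-U_i)_+$ counts the pulls of arm $i$ made when its count $q$ is at least $U_i$. We split these pulls into three classes.
\begin{enumerate}
\item Pulls with $\hat\xi_{i,t}\ge x_n$. Given the rewards, such a pull occurs at count $q$ with probability at most $\min\{1,np_{i,q}(x_n)\}$. Their expected number is at most $C$ by Lemma~\ref{le:exploit}.
\item Pulls with $\hat\xi_{i,t}<x_0$. All samples are then below $x_0$. Their expected number is at most $\E[\Phi(x_0)]\le C$ by~\eqref{eq:low} and Lemma~\ref{le:explore}.
\item Pulls with $x_0\le\hat\xi_{i,t}<x_n$. All other samples are then below $x_n$. Also, $p_{i,q}(x_0)-p_{i,q}(x_n)\le p_{i,q}(x_0)(1-p_{i,q}(x_n))$. So such a pull has $\PP_t$-probability at most $p_{i,q}(x_0)\,\PP_t(\max_j\hat\xi_{j,t}<x_n)$. By~\eqref{eq:low} and the independence of the rewards of arms $1$ and $i$, their expected number is at most
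\[
\E\Big[\sup_{q\ge u}p_{i,q}(x_0)\Big]\,\E[\Phi(x_n)]\le C\log^5n\sum_{q\ge u}qe^{-cq}\le C .
\]
Here we used Lemma~\ref{le:tail}(b) and Lemma~\ref{le:explore}.
\end{enumerate}
Therefore
\begin{equation}\label{eq:late}
\E(s_{i,n}-U_i)_+\le C .
\end{equation}
Since $s_{i,n}^2\le2U_i^2+2n(s_{i,n}-U_i)_+$, Lemma~\ref{le:exploit} and~\eqref{eq:late}, applied to every $i\ge2$, give
\begin{equation}\label{eq:upper}
\E[s_{i,n}]\le b_n/I_i+C,\qquad \E[M_n^2]\le Cn .
\end{equation}

\subsection{The Lower Bound on the Pull Count}
By~\eqref{eq:upper} there is a constant $C_1$ such that $e_n:=b_n/I_i+C_1-\E[s_{i,n}]\ge1$ for all $n\ge3$. We show that $e_n$ is bounded.

Let $t$ be uniform on $\{n+1,\dots,2n\}$ and independent of everything else. Put $N=s_{i,t-1}$, $x=\xi_1+1/\log n$ and $p=p_{i,N}(x)$, and define $k$ and $W_q$ for this $x$. The event $\{N\le q\}$ is determined by $X_{i,1},\dots,X_{i,q}$, the rewards of the other arms, the seeds and $t$. So $N$ is a bounded stopping time for the filtration generated by these variables, and~\eqref{eq:wald} applies. We have $\E[N]\le\E[s_{i,2n}]\le C\log n$. Since $b_{2n}-b_n\le\log2$,
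\begin{equation}\label{eq:rate}
\PP(\pi(t)=i)=\frac{\E[s_{i,2n}]-\E[s_{i,n}]}n\le\frac{Ce_n}n .
\end{equation}

Let $p'$ be the probability, given $t$ and the history before round $t$, that $\max_j\hat\xi_{j,t}\ge x$. By~\eqref{eq:upper} and Lemma~\ref{le:tail}(b),
\[
\E[p']\le\PP(\pi(t)\ne1)+\PP(s_{1,n}<n/2)+\sum_{q\ge n/2}\E[p_{1,q}(x)]\le\frac{C\log n}n .
\]
Fix $\lambda'$ and $A$ as in Lemma~\ref{le:com}, and let $u'=\lfloor\log n/(2A)\rfloor$. The bound~\eqref{eq:upper} also holds in the modified environment, so that lemma gives $\PP(s_{i,n}\le u')\le Cn^{-c}$. Lemma~\ref{le:conc} gives $\sum_{q\ge u'}\PP(|Z_q|>\delta)\le Cn^{-c}$. Hence
\[
\G=\{p'\le\tfrac12,\ N\ge u',\ |Z_N|\le\delta\}\quad\text{satisfies}\quad\PP(\G^c)\le Cn^{-c}.
\]
On $\G$, arm $i$ is pulled in round $t$ with conditional probability at least $p(1-p')\ge p/2$. So $\E[p;\G]\le Ce_n/n$ by~\eqref{eq:rate}, and Jensen's inequality gives
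\[
\E[-\log p;\G]\ge\PP(\G)\log\frac{n\,\PP(\G)}{Ce_n}\ge\log n-\log e_n-C .
\]
On $\G$ we bound $W_N$ from below by~\eqref{eq:lin}, and on $\G^c$ by $-C|S_N|$. As $N\ge1$, we have $\E[\log N;\G]\le\log\E[N]$. With~\eqref{eq:wald} and the Cauchy--Schwarz inequality, we get
\begin{align*}
k\,\E[N]&\ge\E[-\log p;\G]-\tfrac12\log\E[N]-C-C\,\frac{\E[N]}{u'}-C\sqrt{\E[N]\,\PP(\G^c)}\\
&\ge b_n-\log e_n-C .
\end{align*}
The left side is at most $I_i\E[s_{i,2n}]+C$. Rearranging, for all $n$ at least some $n_1$,
\[
e_{2n}\le C+\frac{\log e_n}{I_i}\le C+\frac{e_n}2 .
\]
So $e_n$ is bounded along $n=2^jn_1$. Since $\E[s_{i,n}]$ is nondecreasing, $e_{n'}\le e_n+(\log2)/I_i$ for $n\le n'\le2n$. Thus $e_n$ is bounded.

\subsection{Conclusion of the Proof}
We have shown that $\E[s_{i,n}]=b_n/I_i+\mathcal O(1)$ and $\E[M_n^2]=\mathcal O(n)$. The expansion of the regret follows from~\eqref{eq:d1} and~\eqref{eq:d2}. \hfill$\square$

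\section{Proof of Theorem~\ref{th:lb}}\label{app:lb}
In a regular environment, \eqref{eq:pseudo} gives $\tR_n\ge cM_n\ge cM_n^2/n$. By~\eqref{eq:d1},
\begin{equation}\label{eq:self}
\E[\R_n]\ge\E[\tR_n]-C-C\sqrt{\E[\tR_n]} .
\end{equation}
A consistent policy therefore has $\E[M_n]=\mathcal O(n^\alpha)$ for every $\alpha>0$, in every regular environment.

Fix $i\ge2$, $A>I_i$ and $\alpha\in(0,\frac12)$. Raising the mean of a near-minimizer in the definition of $I_i$ slightly, we find $\lambda'$ with $\xi(\lambda')>\xi_1$ and $I(\lambda_i,\lambda')<A$. Lemma~\ref{le:com} with $u=\lfloor(1-2\alpha)(\log n)/A\rfloor$ gives $\PP(s_{i,n}\le u)\to0$. Since $A$ and $\alpha$ are arbitrary, for every $\eps>0$,
\[
\PP\big(s_{i,n}\ge(1-\eps)(\log n)/I_i\ \text{ for all }i\ge2\big)\to1 .
\]
This proves the first claim. If $M_n\le\sqrt n$, then~\eqref{eq:d2} gives $\tR_n\ge\sum_{i\ge2}\tD_is_{i,n}-C$. Otherwise $\tR_n\ge c\sqrt n$. As $\tR_n\ge0$ always, we get $\liminf_n\E[\tR_n]/\log n\ge C^\star$. Now~\eqref{eq:self} gives the second claim. \hfill$\square$

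\section{Proof of Theorem~\ref{th:commit}}\label{app:commit}
To define $J$ in all cases, imagine that Steps 1--3 are completed even if they run past round $n$. Steps 1 and 2 together pull each arm at most $\ell$ times. If phase $r$ of Step 3 is run, it has $\lceil K/2^r\rceil\le2K/2^r$ active arms. So Step 3 uses at most $\sum_r4K\ell(3/4)^r=16K\ell$ pulls, and
\begin{equation}\label{eq:budget}
n-s_{J,n}\le17K\ell .
\end{equation}
If $p_{1,q}(\xi_1-\eps)\le1/n$ for some $q$, then $\Phi(\xi_1-\eps)\ge n-1$. Since $p_{1,q}$ is nonincreasing, Lemma~\ref{le:explore} and Markov's inequality give, for $0<\eps\le1$,
\begin{equation}\label{eq:false}
\PP(\text{the test passes},\ J_0\ne1,\ x\le\xi_1-\eps)\le C\eps^{-5}/n .
\end{equation}

\subsection{The Worst-Case Bound}
We have $\ell\min\{\eps_n,\eps_n^2\}\ge\log^2n$. By Lemma~\ref{le:conc}, the probability that $\bar\xi_{j,\ell}>\xi_j+\eps_n$ for some $j$ is at most $4Ke^{-c\log^2n}\le C/n$. Outside this event, $x\le\xi_1-1/\log n$. So by~\eqref{eq:false},
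\[
\E[\Delta_J;\text{the test passes}]\le C(\log n)^5/n .
\]

Now suppose the test fails, and condition on the history before phase $r$. Let $\mathcal A$ be the active set and $j^*$ its best arm. Let $d_j$ be the absolute error of the empirical SR of arm $j$ in this phase. If $j^*$ is discarded, then $\xi_{j^*}-\xi_j\le d_{j^*}+d_j$ for every surviving arm $j$. Averaging over the survivors shows that the best active SR drops by at most
\[
d_{j^*}+\frac2{|\mathcal A|}\sum_{j\in\mathcal A}d_j .
\]
By Lemma~\ref{le:conc}, this has conditional mean at most $C(2/3)^{r/2}\ell^{-1/2}$. Summing over $r$ gives $\E[\Delta_J;\text{the test fails}]\le C\ell^{-1/2}$. By~\eqref{eq:d1}, \eqref{eq:d3} and~\eqref{eq:budget},
\[
\E[\R_n]\le C\big(\log^5n+n\ell^{-1/2}+K\ell+\sqrt n\big)\le CK^{1/3}n^{2/3}.
\]

\subsection{The Model-Specific Bound}
Fix a regular environment. Let $n$ be large, so that $\eps_n=1/\log n$ and $17K\ell\le n$. We use $x_0$, $x_n$ and $U_i$ from Appendix~\ref{app:main}. Couple Step 1 with the beginning of an $n$-round run of \TS, whose pull counts we denote by $s^+_{i,n}$. By Lemma~\ref{le:exploit} and~\eqref{eq:late},
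\[
\PP(J_0\ne1)\le\sum_{i\ge2}\PP(s^+_{i,n}\ge\ell)\le\sum_{i\ge2}\Big(\frac{4\E[U_i^2]}{\ell^2}+\frac{2\E(s^+_{i,n}-U_i)_+}{\ell}\Big)\le\frac C\ell .
\]
Let $\G$ be the event that $J_0=1$, that $\bar\xi_{1,\ell}\ge\xi_1-1/\log n$, and that $p_{i,\ell}(x_n)\le1/n$ for all $i\ge2$. By Lemmas~\ref{le:conc} and~\ref{le:tail}(b), the last two conditions fail with probability at most $4e^{-c\ell/\log^2n}+Cn\ell e^{-c\ell}$. So $\PP(\G^c)\le C/\ell$.

On $\G$ we have $x\ge x_n$, so the test passes and $J=1$. In Step 2, arm $i$ is then pulled at count $q$ only if $np_{i,q}(x_n)>1$. Hence on $\G$,
\[
(s_{i,n}-U_i)_+\le(s_{i,n}^+-U_i)_++\sum_{q\ge U_i}\min\{1,np_{i,q}(x_n)\}.
\]
The right side has bounded mean by~\eqref{eq:late} and Lemma~\ref{le:exploit}.

On $\G^c$ we use~\eqref{eq:budget}, which gives
\[
\E[s_{i,n};\G^c]\le17K\ell\,\PP(\G^c)+n\,\PP(J\ne1).
\]
By Lemma~\ref{le:conc}, with probability at least $1-Ce^{-c\ell}$, we have $\bar\xi_{j,\ell}\le x_0$ for all $j\ge2$ and Step 3 does not discard arm 1. On that event, $J\ne1$ requires that the test passes with $J_0\ne1$ and $x\le x_0$. So~\eqref{eq:false} with $\eps=\eps_0$ gives $\PP(J\ne1)\le C/n$.

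Thus~\eqref{eq:late} holds for \TC, and therefore so does~\eqref{eq:upper}. Theorem~\ref{th:dec} completes the proof. \hfill$\square$

\section{Proofs of Theorems~\ref{th:minimax} and~\ref{th:any}}\label{app:worst}
\subsection{A Family of Nearly Tied Environments}
Choose $v_1\ne v_2$ in $[1/B,B]$. Choose $x>0$ so small that the numbers $m_g=x(L_0+\rho v_g)$, $g=1,2$, are below $B/2$. Since $\rho>0$, we have $\eps_1:=|m_1-m_2|/2>0$. Split the arms into two groups, each of size at least $K/3$, and let $N_{g,n}$ be the number of pulls of group $g$ in the first $n$ rounds.

In the environment $\mathcal F_0$, every arm of group $g$ has parameter $(m_g,v_g)$, so all arms have SR equal to $x$. For $0<\eps\le\eps_1$, the environment $\mathcal F_{j,\eps}$ is obtained by raising the mean of arm $j$ by $\eps$, which makes arm $j$ the unique optimal arm. All these environments lie in $\mathcal E_B$, and in all of them the means of arms in different groups differ by at least $\eps_1$. Also $N_{1,n}N_{2,n}/n\ge\frac12\min_gN_{g,n}$. So~\eqref{eq:pseudo} gives a constant $c_0>0$ such that
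\begin{align}
\tR_n&\ge c_0\min_gN_{g,n}&&\text{in every environment of the family},\label{eq:mix}\\
\tR_n&\ge c_0\,\eps\,(n-s_{j,n})&&\text{in }\mathcal F_{j,\eps}.\label{eq:gap}
\end{align}
Let $r_n$ be the supremum of $\E[\tR_n]$ over the family. By~\eqref{eq:d1}, $\R_n^*(\pi)\ge r_n-C\sqrt n$. We write $\PP_0$ and $\E_0$ for probability and expectation in $\mathcal F_0$.

\subsection{Proof of Theorem~\ref{th:minimax}}
Let $m=\frac12K^{1/3}n^{2/3}\le n/2$. It suffices to show that $r_n\ge cm$. If $\PP_0(\min_gN_{g,n}>m)\ge\frac12$, this follows from~\eqref{eq:mix}.

Otherwise some group $g$ has $\PP_0(N_{g,n}\le m)\ge\frac14$. Some arm $j$ in that group has $\E_0[s_{j,n}\mid N_{g,n}\le m]\le3m/K$. By Markov's inequality, the event
\[
\G=\{N_{g,n}\le m,\ s_{j,n}\le6m/K\}
\]
has $\PP_0(\G)\ge\frac18$. This event is determined by the first $\lfloor6m/K\rfloor$ rewards of arm $j$, the rewards of the other arms, and the seeds. Take $\eps=c_1(K/n)^{1/3}$ with $c_1\le\eps_1$. The KL divergence between the laws of these variables under $\mathcal F_0$ and $\mathcal F_{j,\eps}$ is at most $(6m/K)B\eps^2/2=3Bc_1^2/2$. For small $c_1$, Pinsker's inequality shows that $\G$ has probability at least $\frac1{16}$ in $\mathcal F_{j,\eps}$. On $\G$ we have $s_{j,n}\le n/2$. So~\eqref{eq:gap} gives $r_n\ge c_0\eps n/32\ge cm$. \hfill$\square$

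\subsection{Proof of Theorem~\ref{th:any}(a)}
An anytime policy defines one infinite sequence of pulls. Since $\sum_nn^{-3/2}<\infty$, it suffices to show that $\sum_nr_n/n^2=\infty$. Suppose not, and choose $n_1\ge2$ with $\sum_{n\ge n_1}r_n/n^2\le c_0/32$.

Say that group 1 leads at time $n$ if $N_{1,n}\ge N_{2,n}$, and that group 2 leads otherwise. Suppose the leader changes between times $t$ and $t+1$, for some $t\ge n_1$. Then $\min_gN_{g,n}\ge(t-1)/2$ for all $n\ge t$, and so
\[
\sum_{n\ge n_1}\frac{\min_gN_{g,n}}{n^2}\ge\frac{t-1}{2t}\ge\frac14 .
\]
By~\eqref{eq:mix}, the left side has mean at most $\frac1{32}$. So in every environment of the family, the leader changes after time $n_1$ with probability at most $\frac18$.

In $\mathcal F_0$, some group $g$ leads at time $n_1$ with probability at least $\frac12$. Take an arm $j$ of the other group. The KL divergence between the laws of the first $n_1$ rounds under $\mathcal F_0$ and $\mathcal F_{j,\eps}$ is at most $n_1B\eps^2/2$. So we can fix $\eps>0$ such that, in $\mathcal F_{j,\eps}$, group $g$ leads at time $n_1$ with probability at least $\frac38$. It then leads at all times $n\ge n_1$ with probability at least $\frac14$. By~\eqref{eq:gap}, $r_n\ge c_0\eps n/8$ for all $n\ge n_1$. This contradicts the convergence of the series. \hfill$\square$

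\subsection{Proof of Theorem~\ref{th:any}(b)}
The policy restarts at sparse random times. For each $l\ge1$, draw $k_l$ uniformly from $\{2^l,\dots,2^{l+1}-1\}$, independently of the rewards, and put $t_l=K2^{k_l}$. Play any arm through round $t_1$. After round $t_l$, pull each arm $4^l$ times. Then play, through round $t_{l+1}$, the arm $J_l$ with the largest empirical SR in these pulls. This is well defined because $K4^l\le t_l$ and $t_{l+1}\ge2t_l$.

Let $K2^{2^l}\le n<K2^{2^{l+1}}$ with $l\ge2$. The last index $l'$ with $t_{l'}\le n$ is $l-1$ or $l$. Summing geometric series,
\[
\E[t_{l'}]\le\E[t_l;t_l\le n]+\E[t_{l-1}]\le\frac{2n}{2^l}+\frac n{2^{l-1}} .
\]
At most $2t_{l'}$ of the first $n$ pulls go to arms other than $J_{l'}$. The gap of $J_{l'}$ is at most the sum of the $K$ absolute estimation errors, so $\E[\Delta_{J_{l'}}]\le CK2^{-l}$ by Lemma~\ref{le:conc}. By~\eqref{eq:d1} and~\eqref{eq:d3}, $\R_n^*\le CKn2^{-l}+C\sqrt n$. Since $2^{l+1}>\log_2(n/K)$, this is $\mathcal O(n/\log n)$. \hfill$\square$

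\section{Auxiliary Technical Lemmas}\label{app:aux}
For $\lambda=(\mu,v)$ and $h(z)=(z-1-\log z)/2$, write
\[
g_\lambda(\theta,\tau)=I\big(\lambda,(\theta,1/\tau)\big)=h(\tau v)+\tau(\theta-\mu)^2/2 .
\]

\begin{proof}[Proof of Lemma~\ref{le:closed}]
Use the coordinates $(y,\tau)$ defined by $\theta=xL_0+(\rho x+y)/\tau$. Then $\xi(\theta,1/\tau)\ge x$ if and only if $y\ge0$, and
\[
2g_\lambda=\tau V+2a(\rho x+y)+\frac{(\rho x+y)^2}\tau-1-\log(\tau v).
\]
On the line $y=0$, the minimizer solves $V\tau^2-\tau-\rho^2x^2=0$, so it is $\tau_*=(1+R)/(2V)$. Since $\tau_*V+\rho^2x^2/\tau_*=R$, the minimum value $g_*$ is the expression in the lemma.

Let $\kappa=a+\rho x/\tau_*$, the derivative of $g_\lambda$ in $y$ at $(0,\tau_*)$. The function $g_\lambda+\frac12\log\tau$ is jointly convex in $(y,\tau)$. Its tangent plane at $(0,\tau_*)$ gives
\begin{equation}\label{eq:tangent}
g_\lambda\ge g_*+\kappa y+h(\tau/\tau_*)\qquad\text{for all }y\in\mathbb R,\ \tau>0 .
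\end{equation}
The only zero of $g_\lambda$ is $(\theta,\tau)=(\mu,1/v)$, where $y<0$. Hence $g_*>0$, and~\eqref{eq:tangent} at that point forces $\kappa>0$. So $g_*$ is the minimum over $y\ge0$.
\end{proof}

\begin{lemma}[Concentration]\label{le:conc}
Consider an arm with parameter $\lambda\in\Theta_B$, and let $\psi(\eta)=\log\E[e^{\eta\cdot T(X)}]$ for a reward $X$ of this arm. There is a constant $C_0$ with $\psi(\eta)\le C_0|\eta|^2$ for $|\eta|\le1/(4B)$. For all $q\ge1$ and $z>0$,
\[
\PP(|Z_q|>z)\le4e^{-cq\min\{z,z^2\}},\qquad|\bar\lambda_q-\lambda-Z_q|\le|Z_q|^2,\qquad|\bar\xi_q-\xi(\lambda)|\le C|Z_q| .
\]
In particular, $\E|\bar\xi_q-\xi(\lambda)|\le C/\sqrt q$.
\end{lemma}
\begin{proof}
For $|\eta|\le1/(4B)$ we have $\sigma^{-2}-2\eta_2\ge1/(2B)$, so $\psi$ is finite and smooth in $(\eta,\sigma^2)$. It vanishes at $\eta=0$ together with its gradient in $\eta$, which gives the bound on $\psi$. Chernoff's bound for each coordinate and each sign gives the tail estimate. The second inequality follows from $\bar\lambda_q-\lambda=Z_q-(0,(\bar\mu_q-\mu)^2)$. For $|Z_q|\le1$, the third follows from
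\begin{equation}\label{eq:lip}
|\xi(\mu',v')-\xi(\mu,v)|\le|\mu'-\mu|/L_0+\rho|\mu||v'-v|/L_0^2\qquad(v,v'\ge0).
\end{equation}
For $|Z_q|>1$ it follows from $|\bar\xi_q|\le(B+|Z_q|)/L_0$. The last claim holds because $\E|Z_q|^2\le C/q$.
\end{proof}

\begin{lemma}[Posterior Tails]\label{le:tail}
Let $q\ge1$ and $0<\eps\le1$.
\begin{enumerate}
\item[(a)] If $\bar\lambda_q\in\Theta_{2B}$, then $p_q(\bar\xi_q)\ge c$, and both $p_q(\bar\xi_q+\eps)$ and $1-p_q(\bar\xi_q-\eps)$ are at most $Cqe^{-cq\eps^2}$.
\item[(b)] If the arm has parameter $\lambda\in\Theta_B$, then $\E[p_q(\xi(\lambda)+\eps)]\le Cqe^{-cq\eps^2}$.
\item[(c)] The quantity $\log p_q(x)+q\I(\bar\lambda_q,x)+\frac12\log q$ is bounded, uniformly in $q$, when $(\bar\lambda_q,x)$ ranges over a compact subset of $\{((\mu,v),x):v>0,\ x>\xi(\mu,v)\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix $\bar\lambda_q\in\Theta_{2B}$. Let $g=g_{\bar\lambda_q}$ and $A_s=\iint e^{-\tau/2-sg}\,d\theta\,d\tau$ for $s\ge1$. The posterior density is $e^{-\tau/2-qg}/A_q$. By Stirling's formula,
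\begin{equation}\label{eq:stirling}
\int_0^\infty e^{-sh(z)}\frac{dz}z=e^{s/2}(2/s)^{s/2}\,\Gamma(s/2)\le\frac C{\sqrt s}.
\end{equation}
Integrating out $\theta$, and using $\sqrt\tau e^{-\tau/2}\le1$ and~\eqref{eq:stirling}, gives $A_s\le C/s$. On a square of side $c/\sqrt q$ centered at $(\bar\mu_q,1/\bar\sigma_q^2)$ we have $qg\le C$. Hence $c/q\le A_q\le C/q$, and each quadrant of the square has posterior mass at least $c$.

(a) We have $\xi(\theta,1/\tau)\ge\bar\xi_q$ on one of the quadrants: take $\theta\ge\bar\mu_q$, with $\tau\ge1/\bar\sigma_q^2$ if $\bar\mu_q\ge0$ and $\tau\le1/\bar\sigma^2_q$ otherwise. So $p_q(\bar\xi_q)\ge c$. Next, if $g$ is below a small constant, then $|\theta-\bar\mu_q|+|1/\tau-\bar\sigma_q^2|\le C\sqrt g$. By~\eqref{eq:lip}, $|\xi(\theta,1/\tau)-\bar\xi_q|\ge\eps$ therefore implies $g\ge c\eps^2$. The posterior mass of this set is at most $e^{-c(q-1)\eps^2}A_1/A_q\le Cqe^{-cq\eps^2}$.

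(b) If $|Z_q|\le c_1\eps$ for a small constant $c_1$, apply (a) with $\eps/2$. The complementary event has probability at most $4e^{-cq\eps^2}$ by Lemma~\ref{le:conc}.

(c) Choose $B$ so that $\bar\lambda_q\in\Theta_{2B}$ on the compact set. Use the notation of the proof of Lemma~\ref{le:closed} with $\lambda=\bar\lambda_q$, so that $d\theta\,d\tau=dy\,d\tau/\tau$. By continuity, $\kappa$ and $\tau_*$ are bounded and bounded away from zero on the compact set. By~\eqref{eq:tangent} and~\eqref{eq:stirling},
\[
p_q(x)\le Cq\,e^{-qg_*}\int_0^\infty e^{-q\kappa y}dy\int_0^\infty e^{-qh(\tau/\tau_*)}\frac{d\tau}\tau\le Cq^{-1/2}e^{-qg_*}.
\]
Conversely, the derivative of $g$ in $\tau$ vanishes at $(0,\tau_*)$. So $g\le g_*+C/q$ on the rectangle $0\le y\le1/q$, $|\tau-\tau_*|\le\tau_*/(2\sqrt q)$. This rectangle has posterior mass at least $cq\cdot q^{-3/2}e^{-qg_*}$.
\end{proof}

\begin{lemma}[Change of Measure, after~\cite{LR}]\label{le:com}
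Fix a regular environment, an arm $i\ge2$, a parameter $\lambda'$ with $\xi(\lambda')>\xi_1$, and $A>I(\lambda_i,\lambda')$. Let $\PP'$ and $\E'$ refer to the regular environment in which $\lambda_i$ is replaced by $\lambda'$. There is $c>0$ such that, for every policy and all integers $1\le u\le n/2$,
\[
\PP(s_{i,n}\le u)\le4e^{-cu}+2e^{uA}\,\E'[n-s_{i,n}]/n .
\]
\end{lemma}
\begin{proof}
The event $\{s_{i,n}\le u\}$ is determined by $X_{i,1},\dots,X_{i,u}$, the rewards of the other arms, and the seeds. The log-likelihood ratio of these variables under $\PP$ and $\PP'$ is $uI(\lambda_i,\lambda')+\eta\cdot S_{i,u}$ for a fixed vector $\eta$. By Lemma~\ref{le:conc}, it exceeds $uA$ with probability at most $4e^{-cu}$. The rest of the event has probability at most $e^{uA}\PP'(s_{i,n}\le u)$. Markov's inequality for $n-s_{i,n}$ finishes the proof.
\end{proof}

\end{document}
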